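# A Sharp Record-Length Threshold for Gaussian Bayesian Calibration of the Acoustic Piston Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman methods calibrate fluid-structure models by fitting a Gaussian to the posterior, and longer records are expected to improve the fit. We determine when this is true for a spring-mounted piston with linear acoustics in the gas. The damping, stiffness and initial pressure are inferred, under a uniform prior on a box, from the displacement observed on $[0,T]$ in white noise of level $\sigma$. As $\sigma\to0$ and $T\to\infty$, the posterior is asymptotically Gaussian if and only if $T\sigma^{4/5}\to0$. In that regime, unscented Kalman inversion with a warm start converges exponentially and gives asymptotically correct error bars. When $T\sigma^{4/5}\to\infty$, the limiting posterior contains the exponential of a fractional Brownian motion with Hurst index $5/6$, and the optimal error for the stiffness and pressure saturates at $\sigma^{6/5}$. Linearized error bars for these two parameters then have vanishing worst-case coverage, whichever estimator they are centered on. In that regime, moreover, every fixed point of unscented Kalman inversion on the scale of the posterior is unstable, with probability tending to one.

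**Keywords:** Fluid-structure interaction; Bayesian calibration; Unscented Kalman inversion; Bernstein–von Mises theorem; Minimax lower bound

## 1 Introduction

The parameters of a fluid-structure interaction (FSI) model are often inferred from a noisy time series of structural displacements. Cao and Huang [1] do this with unscented Kalman inversion (UKI) [2,3], which needs no derivatives of the solver. For a linear forward map $G$ of full column rank and noise covariance $\Sigma_\eta$, their Theorem 1 gives three guarantees:

- the mean and covariance converge exponentially;
- the limit is the posterior, a Gaussian with covariance $(G^T\Sigma_\eta^{-1}G)^{-1}$;
- the resulting three-standard-deviation interval contains each true parameter with probability at least $99.7\%$.

FSI forward maps are nonlinear in the parameters. For such maps, [1] appeals to the Bernstein–von Mises theorem, by which regular posteriors become Gaussian as data accumulate, and validates the method on a short record of a piston. Further analyses of Kalman inversion appear in [3,4]. Gaussian limits are known for a fixed smooth forward map with small noise [5], and for parabolic evolution equations on a fixed time interval [6]. These results do not determine how long the record of a given physical system may be.

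Here we answer this question for the acoustic version [10] of the three-parameter piston problem in [1]. The system is linear, stable and identifiable, and it is solved exactly. Nevertheless, all three guarantees are lost when the record is too long. With record length $T\to\infty$ and white-noise level $\sigma\to0$, our contributions are the following.

- We find the limit of the posterior in every regime. It is Gaussian exactly when $T\ll\sigma^{-4/5}$ (Theorem 1).
- We show that the optimal error for the stiffness and pressure is of order $\max(\sigma T^{-1/4},\sigma^{6/5})$, whereas linearization reports $\sigma T^{-1/4}$. For $T\gg\sigma^{-4/5}$, no estimator satisfies the linearized error bound uniformly in the parameter (Theorem 2).
- We show that warm-started UKI keeps its guarantees asymptotically for $T\ll\sigma^{-4/5}$. For $T\gg\sigma^{-4/5}$, with probability tending to one, it has no stable fixed point on the scale of the posterior (Theorem 3).

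The closest statistical precedent is the location of a cusp, where the log-likelihood also converges to a fractional Brownian motion; see Ibragimov and Has'minskii [7] and the survey [8]. We use their method of local likelihood ratios. In those models a singularity is built into the signal and the Fisher information is infinite. Here the Fisher information is finite and nonsingular for every $T$, and the roughness is generated by the coupling.

Failure of linearized error bounds is also familiar from signal processing [9]. The weak damping of high frequencies, which drives our example, is known for a string with a damped tip mass [11]. We are not aware of earlier work deriving a rough likelihood or a record-length threshold from it.

Section 2 fixes the calibration problem and the algorithm. Section 3 describes the piston and the geometry of its records. The theorems are stated in Section 4, and their limitations are discussed in Section 5. The appendices contain the proofs.

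## 2 Bayesian Calibration

### 2.1 Gaussian Approximation

Let $\Theta\subset(0,\infty)^3$ be a compact box, and let $u_\theta(t)$ be the model output. We observe

$$dY=u_\theta(t)\,dt+\sigma\,dW,\qquad 0\le t\le T,$$

where $T\ge1$, $0<\sigma\le1$, and $W$ is a Brownian motion. Samples with spacing $\Delta t$ and noise variance $\sigma_\eta^2$ correspond to $\sigma^2=\sigma_\eta^2\Delta t$; see Section 4.2.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and $W(f)=\int_0^Tf\,dW$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $T$ or $\sigma$.

Let the true parameter $\theta_0$ be interior to $\Theta$, and put $g(\theta)=(u_\theta-u_{\theta_0})/\sigma$. Under the uniform prior, the posterior $\Pi$ has density on $\Theta$ proportional to

$$Z_\sigma=\exp\big(W(g)-\tfrac12\|g\|^2\big).$$

Inserting the Jacobian into the linear covariance formula gives the linearized covariance

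$$C_{\rm lin}(\theta)=\sigma^2\big[\langle\partial_iu_\theta,\partial_ju_\theta\rangle\big]^{-1}.$$

### 2.2 Unscented Kalman Inversion

Given a mean $m$ and covariance $C$, let $L$ be the lower triangular Cholesky factor of $2C$, with columns $L_j$. For three parameters, the algorithm of [1,3] evaluates the model at $m$ and at the six points $m\pm\sqrt3L_j$, which have weight $1/6$. Define

$$D_j=\frac{g(m+\sqrt3L_j)-g(m-\sqrt3L_j)}{2\sqrt3},\qquad E_j=\frac{g(m+\sqrt3L_j)+g(m-\sqrt3L_j)-2g(m)}{2\sqrt3},$$

and let $U=[D\;E]:\mathbb R^6\to L^2(0,T)$. In noise units, the cross covariance of the algorithm is $LD^*$ and its output covariance is $UU^*+2I$. One iteration is therefore

$$m_i^+=m_i+W(H_i)-\langle H_i,g(m)\rangle,\qquad C^+=L(I-A)L^T. \tag{1}$$

Here $A$ is the upper left $3\times3$ block of $U^*U(U^*U+2I)^{-1}$, and the $H_i$ are the columns of

$$H=U(U^*U+2I)^{-1}\begin{bmatrix}L^T\\0\end{bmatrix}.$$

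The iteration commutes with affine changes of parameters whose matrix is lower triangular with positive diagonal.

## 3 Fluid Structure Interaction in the Acoustic Piston

### 3.1 Governing Equations

A tube of unit length contains gas with density $\rho$, heat capacity ratio $\gamma$ and initial pressure $p$. It is closed by a piston of unit mass, with damping $c$ and stiffness $k$. The constants $\rho,\gamma$ are known, and $\theta=(c,k,p)$. The sound speed is $a=\sqrt{\gamma p/\rho}$. The gas displacement $\phi(y,t)$ and piston displacement $u=u_\theta$ satisfy

$$\phi_{tt}=a^2\phi_{yy},\qquad \phi(0,t)=0,\qquad\phi(1,t)=u(t),\qquad \ddot u+c\dot u+ku=p-\gamma p\,\phi_y(1,t),$$

with zero initial data. The equilibrium displacement is $b=p/(k+\gamma p)$.

### 3.2 Modal Expansion

**Lemma 1.** *There is $n_0$ such that, for $\theta\in\Theta$ and $t\ge0$,*

$$u_\theta=b+w_\theta,\qquad w_\theta=w^0_\theta+\sum_{|n|\ge n_0}e_n,\qquad e_n(t)=r_ne^{s_nt},\qquad e_{-n}=\overline{e_n}.$$

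*The function $w^0_\theta$ and each of its derivatives in $(\theta,t)$ decay exponentially in $t$, uniformly on $\Theta$. With $R=\rho^2/(\gamma\pi^4)$,*

$$s_n=ia\Big(n\pi+\frac{\rho}{n\pi}\Big)-\frac{\rho c}{\pi^2n^2}+O(|n|^{-3}),\qquad r_n=-\frac R{n^4}+O(|n|^{-5}). \tag{2}$$

*Each $\theta$-derivative of a remainder in (2) satisfies the same bound as that remainder.*

*Proof.* See Appendix A. ∎

Mode $n$ has lifetime of order $n^2$ and norm of order $|n|^{-3}$. A pressure change $\Delta$ shifts its phase by about $|n|^3\Delta$ during that lifetime. Linearization therefore extracts comparable information from every mode up to $\sqrt T$. But the modes beyond $\sigma^{-2/5}$ together have norm only $O(\sigma)$. The threshold occurs where these two mode numbers meet.

### 3.3 Distance Between Records

**Proposition 2.** *For all $T\ge1$ and $\theta,\theta'\in\Theta$,*

$$\|u_\theta-u_{\theta'}\|\asymp|c-c'|+\sqrt T\,|b-b'|+\min\big(T^{1/4}|p-p'|,\ |p-p'|^{5/6}\big).$$

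All limits below are taken along a sequence with

$$\sigma\to0,\qquad T\to\infty,\qquad T\sigma^{4/5}\to\ell\in[0,\infty].$$

Define the scales

$$K=\min(T^{1/2},\sigma^{-2/5}),\qquad \delta=\sigma K^{-1/2}=\max(\sigma T^{-1/4},\sigma^{6/5}),\qquad\epsilon=\sigma T^{-1/2}.$$

They satisfy $\epsilon/\delta\to0$, $\min(T^{1/4}\delta,\delta^{5/6})=\sigma$ and $\min(T^{1/2},\delta^{-1/3})=K$. We introduce *local coordinates* $x\in\mathbb R^3$ by

$$\theta(x)=\theta_0+Sx=\big(c_0+\sigma x_1,\ k_0(1+\delta x_2),\ p_0(1+\delta x_2+\epsilon x_3)\big),$$

and write $g(x)$ for $g(\theta(x))$. The matrix $S$ is lower triangular, so (1) also holds in these coordinates.

Put $\mu=\rho c_0/\pi^2$, $\nu=\pi a(p_0)/2$, $\lambda=\min(1,\ell^{5/4})$, and

$$v(h)=4R^2\int_0^\infty\!\!\int_0^{\max(1,\ell)}\xi^{-8}e^{-2\mu\tau/\xi^2}\,\frac{1-\cos(\lambda\nu h\xi\tau)}{\lambda^2}\,d\tau\,d\xi. \tag{3}$$

For $\ell=0$ the fraction means $(\nu h\xi\tau)^2/2$, so $v$ is a positive multiple of $h^2$. For $\ell=\infty$, integration in $\tau$ and the identity $\int_0^\infty(1+\xi^6)^{-1}d\xi=\pi/3$ give

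$$v(h)=\frac{2\pi R^2}{3\mu}\Big(\frac{\nu|h|}{2\mu}\Big)^{5/3}. \tag{4}$$

**Proposition 3.** *Let $\alpha=\|\partial_cu_{\theta_0}\|_{L^2(0,\infty)}$ and $\beta=p_0k_0/(k_0+\gamma p_0)^2$. Then $0<\alpha<\infty$, and in $C^1_{\rm loc}(\mathbb R^3\times\mathbb R^3)$,*

$$\|g(x)-g(x')\|^2\longrightarrow V(x-x'),\qquad V(x)=\alpha^2x_1^2+v(x_2)+\beta^2x_3^2.$$

*Proof of Propositions 2 and 3.* See Appendix B. ∎

## 4 Theoretical Results

### 4.1 Posterior Distribution

Let $X$ be the continuous centered Gaussian process with $X(0)=0$ and $\mathbb E(X(h)-X(h'))^2=v(h-h')$. Let $\zeta_1,\zeta_3$ be standard normal variables, independent of each other and of $X$. Set

$$Z(x)=\exp\big(\alpha\zeta_1x_1+X(x_2)+\beta\zeta_3x_3-\tfrac12V(x)\big).$$

By (4), when $\ell=\infty$ the process $X$ is a multiple of fractional Brownian motion with Hurst index $5/6$.

**Theorem 1 (Gaussian Threshold).**

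- *The posterior density of $x$ converges in law, as a random element of $L^1(\mathbb R^3)$, to $Z/\int Z$.*
- *The distance $\inf_{m,C}d_{\rm TV}(\Pi,\mathcal N(m,C))$ converges in law. Its limit is zero if $\ell=0$, and almost surely positive if $0<\ell\le\infty$.*

*Proof.* See Appendix C. ∎

Thus for $\ell>0$, no method that returns a Gaussian can approximate the posterior with vanishing error, however many forward runs it uses.

### 4.2 Error Bars

**Theorem 2 (Lower Bound).** *Let $T\ge1$ and $\sigma\le1$. Suppose that the segment $\theta^r=(c_0,(1+\delta r)k_0,(1+\delta r)p_0)$, $0\le r\le1$, lies in $\Theta$. Let $\widehat\theta$ be any estimator, and let $i$ index the stiffness or the pressure.*

- *For every $h>0$,*
$$\int_0^1\mathbb P_{\theta^r}\big(|\widehat\theta_i-\theta^r_i|\le h\big)\,dr\lesssim\sqrt{h/\delta}. \tag{5}$$
*Conversely, as $\sigma\to0$ and $T\to\infty$, the posterior median of $\theta_i$ has error $O_{\mathbb P}(\delta)$, uniformly on the segment.*

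- *Uniformly on $\Theta$, $\sqrt{(C_{\rm lin})_{ii}}\asymp\sigma T^{-1/4}$. For any linearization point $\widetilde\theta\in\Theta$, which may depend on the data and the true parameter,*
$$\int_0^1\mathbb P_{\theta^r}\Big(|\widehat\theta_i-\theta_i^r|\le3\sqrt{C_{\rm lin}(\widetilde\theta)_{ii}}\Big)\,dr\lesssim(T\sigma^{4/5})^{-1/8}.$$

*Proof.* See Appendix D. ∎

**Discrete samples.** Theorem 1 and inequality (5) remain true, with the same proofs, for a model with signals $\widetilde u_\theta$ satisfying $\sup_\Theta\|\widetilde u_\theta-u_\theta\|=o(\sigma)$. As in [14], equally spaced samples have the same likelihood as their step-function interpolant observed in white noise.

Lemma 1 gives $|\dot u_\theta|\lesssim(1+t)^{-1}$, so the interpolation error is $O(\Delta t)$. This is $o(\sigma)$ if $\sigma_\eta$ is fixed and $\Delta t\to0$. In terms of the number of samples $N_y=T/\Delta t$, the Gaussian threshold is then $T\asymp N_y^{2/7}$.

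### 4.3 Convergence of the Iteration

**Theorem 3 (Stability of UKI).**

- *Let $\ell=0$. Start UKI from a mean and positive definite covariance that are fixed in local coordinates. With probability tending to one, it converges exponentially to a limit $(m_\infty,C_\infty)$. In the original coordinates, $d_{\rm TV}(\Pi,\mathcal N(m_\infty,C_\infty))\to0$ in probability, and for each $i$,*
$$\mathbb P\Big(|m_{\infty,i}-\theta_{0,i}|\le3\sqrt{C_{\infty,ii}}\Big)\to\mathbb P\big(|\mathcal N(0,1)|\le3\big)>0.997.$$

- *Let $\ell=\infty$ and fix $M\ge1$. Consider the fixed points of (1) that satisfy $|m|\le M$ and $0\prec C\preceq MI$ in local coordinates. With probability $1-O((T\sigma^{4/5})^{-1/4})$, the Jacobian of the iteration has spectral radius greater than $M$ at every such point.*

*Proof.* See Appendix E. ∎

The sigma points are known to have an averaging effect on rough forward maps [2]. The second statement shows a limit of this effect: even a stencil as wide as the posterior does not stabilize the iteration.

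## 5 Conclusion

For the acoustic piston, the linear theory of Kalman calibration extends to records of length $o(\sigma^{-4/5})$, and this range cannot be enlarged. The obstruction requires no chaos, mesh events or large parameter dimension. It comes from the weak damping of high acoustic modes combined with an unknown sound speed. The experiment in [1] is not affected, since its record ends before the first echo returns.

Several questions remain open.

- We treat linear inviscid acoustics. We prove nothing about finite-amplitude Euler flow, or about viscosity, which would damp the high modes.
- Theorem 3 assumes a warm start in the regular regime. In the rough regime it concerns fixed points only, and the iterates might still fluctuate within distance $O(\delta)$ of the true stiffness and pressure.
- Velocity and acceleration sensors weight the high modes more heavily, and their thresholds remain to be determined.

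## Appendix A. Proof of Lemma 1

Taking Laplace transforms and substituting $s=az$ gives

$$u(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{p\,e^{azt}}{zP(z)}\,dz,\qquad P(z)=a^2z^2+caz+k+\rho a^2z\coth z.$$

If $\operatorname{Re}z\ge0$ and $z\notin i\pi\mathbb Z$, then $\operatorname{Re}(P(z)/z)\ge ca>0$. The entire function $P(z)\sinh z/z$ is also nonzero on $i\pi\mathbb Z$. All its zeros therefore lie in the open left half-plane.

Outside the discs $|z-in\pi|<1/2$, the function $\coth z$ is bounded, so $|P(z)|\gtrsim|z|^2$ there for large $|z|$. We may thus close the contour along the circles $|z|=(j+\frac12)\pi$, and $u$ is the sum of the residues. The residue at zero is $b$.

In the $n$-th disc, write $z=in\pi+\zeta$. The equation $P=0$ becomes

$$\tanh\zeta=-q(z),\qquad q(z)=\frac{\rho a^2z}{a^2z^2+caz+k}=\frac\rho z-\frac{\rho c}{az^2}+O(|z|^{-3}).$$

This equation is analytic in $(\zeta,1/n,\theta)$ and reduces to $\tanh\zeta=0$ at $1/n=0$. For $|n|\ge n_0$ it has exactly one root, which is simple and analytic in $(1/n,\theta)$. Expanding this root gives the formula for $s_n=az_n$.

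The residue coefficient is $r_n=p/(z_nP'(z_n))$. Since $\coth z_n=-1/q(z_n)$,

$$P'(z_n)=-a^2\rho^{-1}z_n^3\,\big(1+O(1/|n|)\big),$$

and the last factor is analytic in $(1/n,\theta)$. This gives the formula for $r_n$. Analyticity also gives the bounds on derivatives of the remainders.

As $\theta$ ranges over $\Theta$, the remaining zeros form a compact subset of $\{|z|<(n_0-\frac12)\pi,\ \operatorname{Re}z<0\}$. Their total contribution $w^0_\theta$ is an integral over one fixed contour in the open left half-plane, so it has the stated decay. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Approximate Orthogonality

For $\kappa>0$ and $r>1$, comparison with an integral gives $\sum_{n\ge1}n^{-r}e^{-\kappa t/n^2}\lesssim(1+t)^{(1-r)/2}$. By Lemma 1, for some $\kappa>0$ and $j=0,1,2$,

$$|\partial_p^je_n|\lesssim|n|^{j-4}(1+t)^je^{-\kappa t/n^2},\qquad|\partial_p^jw_\theta|\lesssim(1+t)^{3(j-1)/2}. \tag{6}$$

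These bounds persist after differentiation in $c$ and $k$, since those derivatives of $s_n$ are $O(n^{-2})$. In particular, $\theta\mapsto u_\theta\in L^2(0,T)$ is $C^2$.

Let $\partial$ denote any first derivative in $\theta$, and put $\Delta=|p-p'|$. From (6),

$$\|\partial e_n\|\lesssim\chi_n:=\min(1,T^{3/2}|n|^{-3}),\qquad\|e_n(\theta)-e_n(\theta')\|\lesssim\frac{|\theta-\theta'|}{|n|^3}+\min(\Delta\chi_n,|n|^{-3}). \tag{7}$$

Differentiating $\int_0^Te_n\,dt=(e_n(T)-r_n)/s_n$ and summing gives

$$\Big|\partial\int_0^Tw_\theta\,dt\Big|\lesssim1. \tag{8}$$

We use the Montgomery–Vaughan inequality [12]. If real numbers $\omega_n$ are separated by at least $d$, then for complex sequences with $\ell^2$ norms $|x|$ and $|y|$,

$$\Big|\sum_{n\ne n'}\frac{x_n\overline{y_{n'}}}{\omega_n-\omega_{n'}}\Big|\le\frac\pi d\,|x|\,|y|.$$

Take $\omega_n=\operatorname{Im}s_n(\theta)$; these numbers are uniformly separated if $n_0$ is large. For a sequence of functions $f=(f_n)$, put $f_n^\flat=(\partial_t-i\omega_n)f_n$. Then

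$$\partial_t(f_n\overline{h_{n'}})=i(\omega_n-\omega_{n'})f_n\overline{h_{n'}}+f_n^\flat\overline{h_{n'}}+f_n\overline{h_{n'}^\flat}.$$

Divide by $\omega_n-\omega_{n'}$, sum and integrate to obtain

$$\Big|\sum_{n\ne n'}\langle f_n,h_{n'}\rangle\Big|\lesssim|f(0)||h(0)|+|f(T)||h(T)|+\int_0^T\big(|f^\flat||h|+|f||h^\flat|\big)\,dt. \tag{9}$$

For $f_n=\partial e_n(\theta)$, Lemma 1 gives $|f|\lesssim(1+t)^{-1/4}$ and $|f^\flat|\lesssim(1+t)^{-5/4}$. For $h_n=e_n(\theta)-e_n(\theta')$, the same bounds hold with an additional factor $|\theta-\theta'|$, because

$$h_n^\flat=\operatorname{Re}s_n(\theta)\,h_n+\big(s_n(\theta)-s_n(\theta')\big)e_n(\theta').$$

The right side of (9) is therefore $O(|\theta-\theta'|)$. The terms involving $w^0$ have the same bound, by (6) and exponential decay. Hence

$$\langle\partial w_\theta,w_\theta-w_{\theta'}\rangle=\sum_n\langle\partial e_n(\theta),e_n(\theta)-e_n(\theta')\rangle+O(|\theta-\theta'|). \tag{10}$$

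Integration along the segment from $\theta'$ to $\theta$ yields

$$\|w_\theta-w_{\theta'}\|^2=\sum_n\|e_n(\theta)-e_n(\theta')\|^2+O(|\theta-\theta'|^2). \tag{11}$$

Taking $h=f$ in (9) gives, uniformly over index sets $\mathcal I$,

$$\Big\|\sum_{n\in\mathcal I}\partial e_n\Big\|^2=\sum_{n\in\mathcal I}\|\partial e_n\|^2+O(1). \tag{12}$$

Finally, $f_n=\partial_p^2e_n$ satisfies $|f|\lesssim(1+t)^{5/4}$ and $|f^\flat|\lesssim(1+t)^{1/4}$. Together with (7), (9) and (12), this gives

$$\|\partial w_\theta\|\lesssim T^{1/4},\qquad\|\partial_p^2w_\theta\|\lesssim T^{7/4}. \tag{13}$$

### B.2 Proof of Proposition 2

Put $N=\min(T^{1/2},\Delta^{-1/3})$. The last term in the proposition is $\Delta\sqrt N$, and

$$\min(\Delta\chi_n,|n|^{-3})=\Delta\min\big(1,(N/|n|)^3\big).$$

The coordinates $(c,b,p)$ are bi-Lipschitz on $\Theta$. The upper bound thus follows from (7) and (11).

For the lower bound, first take $t<2/a$. No echo has returned, so

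$$\ddot u+(c+\rho a)\dot u+ku=p.$$

The second, third and fourth derivatives of $u$ at zero are $p$, $-(c+\rho a)p$ and $((c+\rho a)^2-k)p$. They determine $\theta$, with a nonsingular Jacobian. On a fixed short time interval, $\theta\mapsto u_\theta$ is therefore an injective $C^1$ immersion into $L^2$. By compactness,

$$|\theta-\theta'|\lesssim\|u_\theta-u_{\theta'}\|. \tag{14}$$

Integrating $u_\theta-u_{\theta'}$ and using (8) and (14), we obtain $\sqrt T|b-b'|\lesssim\|u_\theta-u_{\theta'}\|$. Then (11) gives

$$\sum_n\|e_n(\theta)-e_n(\theta')\|^2\lesssim\|u_\theta-u_{\theta'}\|^2.$$

By (7) and (14), we may replace $\theta'$ on the left by $\theta''=(c,k,p')$.

If $N$ is bounded, (14) finishes the proof. Otherwise fix a small $\eta>0$, and take $N/2\le n\le N$ and $\eta N^2\le t\le2\eta N^2$. In this range,

$$|e_n|\asymp N^{-4},\qquad\frac{r_n(\theta'')}{r_n(\theta)}=1+O(\Delta),\qquad|s_n(\theta'')-s_n(\theta)|\,t\asymp\eta N^3\Delta\le\eta.$$

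For large $N$ it follows that $|e_n(\theta)-e_n(\theta'')|\gtrsim\Delta/N$. Squaring, integrating and summing gives the required lower bound of order $N\Delta^2$. ∎

### B.3 Proof of Proposition 3

The bounds $0<\alpha<\infty$ follow from (14) and (6). Write

$$g=B(x)T^{-1/2}+\widetilde g,\qquad B=\frac{b(\theta(x))-b(\theta_0)}\epsilon,\qquad\widetilde g=\frac{w_{\theta(x)}-w_{\theta_0}}\sigma.$$

The equilibrium $b$ is a smooth increasing function of

$$\frac pk=\frac{p_0}{k_0}\Big(1+\frac{\epsilon x_3}{1+\delta x_2}\Big). \tag{15}$$

Thus $B\to\beta x_3$ in $C^2_{\rm loc}$. By (8), $\langle T^{-1/2},\widetilde g\rangle\to0$ in $C^1_{\rm loc}$. The squared distance is symmetric and vanishes on the diagonal, so it remains to find the limits of

$$\Gamma_i=\langle\partial_i\widetilde g(x),\widetilde g(x)-\widetilde g(x')\rangle$$

along convergent sequences $(x,x')$. With $\partial_*=k_0\partial_k+p_0\partial_p$, we have

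$$\partial_1\widetilde g=\partial_cw,\qquad\partial_2\widetilde g=K^{-1/2}\partial_*w,\qquad\partial_3\widetilde g=T^{-1/2}p_0\partial_pw.$$

Proposition 2 bounds $\|\widetilde g(x)-\widetilde g(x')\|$, so (13) gives $\Gamma_3\to0$. By (6), this difference is also bounded uniformly in $t$, and it converges pointwise to $(x_1-x_1')\partial_cw_{\theta_0}$. Since $|\partial_cw|\lesssim(1+t)^{-3/2}$, dominated convergence gives $\Gamma_1\to\alpha^2(x_1-x_1')$.

For $\Gamma_2$, use (10) with $\theta=\theta(x)$ and $\theta'=\theta(x')$:

$$\Gamma_2=\sigma^{-1}K^{-1/2}\sum_n\langle\partial_*e_n(\theta),e_n(\theta)-e_n(\theta')\rangle+O(K^{-1/2}).$$

By (7), the contribution of mode $n$ is

$$O\big(K^{-1/2}|n|^{-3}+K^{-1}\min(1,(K/|n|)^3)\big).$$

The modes outside $\eta K\le|n|\le K/\eta$ therefore contribute $O(\eta)+o(1)$.

For the remaining positive modes, set $n=K\xi$, $t=K^2\tau$ and $h=x_2-x_2'$. Let $\lambda_\sigma=\delta K^3=\sigma K^{5/2}$, so that $\lambda_\sigma\to\lambda$ and $\sigma=o(\lambda_\sigma)$. By (2), locally uniformly in $\tau$,

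$$K^8|e_n|^2=R^2\xi^{-8}e^{-2\mu\tau/\xi^2}+o(1),\qquad\frac{\partial_*e_n}{K^3e_n}=i\nu\xi\tau+o(1),\qquad\frac{e_n(\theta')}{e_n(\theta)}=e^{-i\lambda_\sigma\nu h\xi\tau}+o(\lambda_\sigma).$$

By (6), the rescaled integrands are $O_\eta((1+\tau)^2e^{-2\kappa\eta^2\tau})$. Add the conjugate modes, pass to the limit in the Riemann sum, and then let $\eta\to0$. This gives

$$\Gamma_2\to2R^2\int_0^\infty\!\!\int_0^{\max(1,\ell)}\xi^{-8}e^{-2\mu\tau/\xi^2}\,\nu\xi\tau\,\frac{\sin(\lambda\nu h\xi\tau)}\lambda\,d\tau\,d\xi.$$

The integral converges absolutely, locally uniformly in $h$, and the limit equals $v'(h)/2$. ∎

## Appendix C. Proof of Theorem 1

**Bounded sets.** Extend $Z_\sigma$ by zero outside the parameter domain. By Proposition 3, its finite-dimensional distributions converge to those of $Z$. Pinsker's inequality gives

$$\mathbb E|Z_\sigma(x)-Z_\sigma(x')|\le\|g(x)-g(x')\|.$$

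On a fixed cube, the expected $L^1$ distance from $Z_\sigma$ to its step-function approximation thus tends to zero as first $\sigma\to0$ and then the mesh is refined. The same holds for $Z$. Hence $Z_\sigma\to Z$ in law in $L^1$ of every cube.

**Tails.** Proposition 2 and (15) give, throughout the parameter domain,

$$\|g(x)\|\gtrsim|x|^{5/6}+|x_3|\quad(|x|\ge1),\qquad\|g(x)-g(x')\|\lesssim1+\delta|x_3|\quad(|x-x'|\le2).$$

Intersect the domain with the unit lattice cubes. In each resulting cell $Q$, choose a point $x_Q$ and put $\varrho_Q=\|g(x_Q)\|$. For distant cells and small $\sigma$, we have $\|g(x)-g(x_Q)\|\le\varrho_Q/4$ on $Q$.

Let $\mathcal A_Q=\{W(g(x_Q))\le\varrho_Q^2/2\}$. Weighting by $Z_\sigma(x)$, for $x\in Q$, shifts the mean of $W(g(x_Q))$ to $\langle g(x),g(x_Q)\rangle\ge3\varrho_Q^2/4$. Therefore

$$\mathbb P(\mathcal A_Q^c)\le e^{-\varrho_Q^2/8},\qquad\mathbb E\Big[\mathbf 1_{\mathcal A_Q}\int_QZ_\sigma\Big]\le e^{-\varrho_Q^2/32}.$$

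Both bounds are summable over cells, uniformly in $\sigma$. Thus $\int_{|x|>M}Z_\sigma\to0$ in probability as $M\to\infty$, uniformly for small $\sigma$. The same argument shows that $\int Z<\infty$ almost surely. Since $\int Z>0$, normalization proves the first statement.

**Gaussianity.** The distance to the set of Gaussian laws is affine invariant and continuous on probability densities in $L^1$. It vanishes only at Gaussian densities, because a weak limit of Gaussian laws is Gaussian. If $\ell=0$, then $X$ is linear and $v$ is quadratic, so the limit is Gaussian.

If $\ell>0$, formula (3) has the form $v(h)=\int|1-e^{i\omega h}|^2\,\mathsf m(d\omega)$, with $\mathsf m$ nonzero and absolutely continuous. Hence $X(3)-3X(2)+3X(1)-X(0)$ has variance

$$\int|1-e^{i\omega}|^6\,\mathsf m(d\omega)>0.$$

The corresponding third difference of $X-v/2$ is almost surely nonzero. So the continuous function $\log Z$ is almost surely not quadratic. ∎

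## Appendix D. Proof of Theorem 2

Both $c$ and $b$ are constant along the segment, so Proposition 2 gives $\|u_{\theta^r}-u_{\theta_0}\|\lesssim\sigma$. The likelihood ratio of $\theta^r$ to $\theta_0$ has second moment $\exp(\|u_{\theta^r}-u_{\theta_0}\|^2/\sigma^2)\lesssim1$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies

$$\mathbb P_{\theta^r}(\mathcal A)\lesssim\mathbb P_{\theta_0}(\mathcal A)^{1/2}. \tag{16}$$

For each value of $\widehat\theta_i$, the set of $r$ with $|\widehat\theta_i-\theta_i^r|\le h$ has length $O(h/\delta)$. Now (16), Jensen's inequality and Fubini's theorem give (5).

Theorem 1 shows that the posterior median has error $O_{\mathbb P}(\delta)$ under $\theta_0$. By (16), this holds uniformly along the segment.

Letting $\theta'\to\theta$ in Proposition 2 gives the equivalence of quadratic forms

$$\|du_\theta\|^2\asymp dc^2+T\,db^2+T^{1/2}dp^2.$$

We have $dk=(k/p)\,dp-(p/b^2)\,db$ and $\sqrt{(C_{\rm lin})_{ii}}=\sigma\sup|d\theta_i|/\|du_\theta\|$. Both standard deviations are therefore of order $\sigma T^{-1/4}$. Finally, apply (5) with $h=3\sup_\Theta\sqrt{(C_{\rm lin})_{ii}}$ and use $\delta\ge\sigma^{6/5}$. ∎

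## Appendix E. Proof of Theorem 3

We work in local coordinates. Let $f$ be a $C^2$ map from a closed ball in $\mathbb R^3$ into $L^2(0,T)$. Gaussian moments and the Sobolev embedding $W^{2,4}\subset C^1$ show that $W(f(\cdot))$ has a $C^1$ version, with

$$\mathbb E\|W(f(\cdot))\|_{C^1}^4\lesssim\|f\|_{C^2}^4. \tag{17}$$

In particular, the iteration (1) is almost surely $C^1$.

### E.1 The Case $\ell=0$

Here $\delta=\sigma T^{-1/4}$ eventually. By (6), (13) and $B\to\beta x_3$, on bounded sets,

$$\|\nabla^2g\|\lesssim o(1)+\sigma+\delta T^{1/2}+\sigma^{-1}\delta^2T^{7/4}\lesssim o(1)+\sigma T^{5/4}\to0.$$

Put $G=\nabla g(0)$. Then $g(x)-Gx\to0$ in $C^2_{\rm loc}$, and Proposition 3 gives $G^*G\to\operatorname{diag}(\alpha^2,v(1),\beta^2)$. Let $\zeta=(W(G_i))_{i\le3}$, which has law $\mathcal N(0,G^*G)$.

By (17), the iteration differs by $o_{\mathbb P}(1)$ in $C^1_{\rm loc}$ from the iteration for the linear map $G$. As in [1], that iteration is

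$$(C^{-1},C^{-1}m)\mapsto\tfrac12(C^{-1},C^{-1}m)+\tfrac12(G^*G,\zeta).$$

In these variables, choose a compact convex set of states with $C^{-1}\succ0$ that contains the initial state. With probability arbitrarily close to one, we can arrange that it also contains a ball of fixed radius about $(G^*G,\zeta)$. The linear iteration maps this set into its interior, with a fixed margin. Outside an event of vanishing probability, UKI therefore maps the set into itself with Lipschitz constant at most $2/3$.

It follows that UKI converges exponentially, with

$$m_\infty=(G^*G)^{-1}\zeta+o_{\mathbb P}(1),\qquad C_\infty=(G^*G)^{-1}+o_{\mathbb P}(1).$$

Also $\log Z_\sigma(x)=\zeta\cdot x-\frac12\|Gx\|^2+o_{\mathbb P}(1)$, locally uniformly. Together with the tail estimate in Appendix C, this proves convergence in total variation. For each row $s$ of $S$, the ratio $sm_\infty/(sC_\infty s^T)^{1/2}$ converges in law to $\mathcal N(0,1)$, which gives the coverage.

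### E.2 Decorrelation of Sensitivities

From now on $\ell=\infty$. Put $\Lambda=T^{1/4}K^{-1/2}=(T\sigma^{4/5})^{1/4}$, which tends to infinity. On bounded sets, (6) and (13) give $\|\partial_1g\|+\|\partial_3g\|\lesssim1$ and $\|\partial_2g\|\lesssim\Lambda$.

**Lemma 4.** *If $x,x'$ are bounded and $|x_2-x_2'|$ is bounded away from zero, then $\|\partial_2g(x)-\partial_2g(x')\|\gtrsim\Lambda$ for small $\sigma$.*

*Proof.* Consider any such sequence of pairs, with parameters $\theta,\theta'$. For $\sqrt T/2\le n\le\sqrt T$, (2) gives $\|\partial_*e_n\|\gtrsim1$. By (12), $\|\partial_*w\|^2\gtrsim\sqrt T$. It therefore suffices to prove

$$\langle\partial_*w_\theta,\partial_*w_{\theta'}\rangle=o(\sqrt T).$$

Discard $w^0$ and the modes outside $\eta\sqrt T\le|n|\le\sqrt T/\eta$. By (7) and (12), this changes each factor by $O(\eta^{1/2}T^{1/4}+1)$ in norm.

Each retained $\partial_*e_n$ is $e^{i\omega_nt}$ times an amplitude of size $O_\eta(T^{-1/2})$, whose time derivative is $O_\eta(T^{-3/2})$. Writing $\omega'_{n'}=\operatorname{Im}s_{n'}(\theta')$ and integrating by parts, we get

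$$|\langle\partial_*e_n(\theta),\partial_*e_{n'}(\theta')\rangle|\lesssim_\eta\frac1{1+T|\omega_n-\omega'_{n'}|}.$$

Fix an integer $q\ge1$. Call $n$ *resonant* if $|\omega_n-\omega'_{n'}|\le q/T$ for some retained $n'$. The sum over $n'$ is $O_\eta(1)$ for resonant $n$, and $O_\eta(1/q+T^{-1}\log T)$ for the others.

We have $|a-a'|\asymp\delta\to0$ and $\delta T^{3/2}\to\infty$. After passing to a subsequence, one of two cases holds.

- If $\delta\sqrt T\to0$, then $|\omega_n-\omega_n'|\asymp_\eta\delta\sqrt T$ by (2). This tends to zero, so $\omega_n'$ is the nearest frequency. It is also much larger than $1/T$, so no index is resonant.
- If $\delta\sqrt T\gtrsim1$, suppose that $n$ and $n+j$ resonate with $n'$ and $n'+j'$, where $1\le j\le q$. Then $j'$ is bounded, and (2) gives $ja-j'a'=O_{\eta,q}(1/T)$. Since $a-a'\to0$, this forces $j'=j$, and then $\delta=O(1/T)$, a contradiction. Resonant indices are thus more than $q$ apart.

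In both cases the retained inner product is $O_\eta(\sqrt T/q+1)$ for small $\sigma$. Let $q\to\infty$ and then $\eta\to0$. ∎

### E.3 The Case $\ell=\infty$

**Step 1: the covariance equation.** By polarization and Proposition 3, $U^*U$ converges in $C^1_{\rm loc}$ as a function of $(m,L)$. Since $V$ is even, $D^*E\to0$, while

$$(D^*D)_{ij}\to\alpha^2L_{1i}L_{1j}+\psi(L_{2i},L_{2j})+\beta^2L_{3i}L_{3j},\qquad\psi(r,s)=\frac{v(\sqrt3(r+s))-v(\sqrt3(r-s))}{12}.$$

The covariance is stationary exactly when $A=I/2$. In the limit, this is equivalent to $D^*D=2I$.

Solve the limiting equations among lower triangular matrices with nonnegative diagonal, taking the entries in the order $33,23,13,22,12,11$. They successively determine

$$L_{33}>0,\quad L_{32}=0,\quad L_{31}=0,\quad L_{22}>0,\quad L_{21}=0,\quad L_{11}>0.$$

Here (4) shows that, for $s>0$, the function $\psi(r,s)$ vanishes only at $r=0$, and $\partial_r\psi(0,s)>0$. There is thus a unique solution $L_*$, and it is diagonal. The Jacobian of the system at $L_*$ is triangular with nonzero diagonal.

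Restrict to $|m|\le M+1$ and a fixed bounded range of $L$ that includes $L_*$ and all covariances in the theorem. By $C^1$ convergence and the implicit function theorem, for small $\sigma$ the stationary factors form one deterministic $C^1$ graph $L(m)$, with $L(m)\to L_*$ uniformly. Moreover, $L^+=L\operatorname{chol}(2(I-A))$, and the Cholesky map is a diffeomorphism. Hence on this graph

$$|\det(\partial_LL^+-I)|\gtrsim1. \tag{18}$$

**Step 2: the trace has large conditional variance.** Let $F(m)=m^+-m$, and let $J(m)$ be the $9\times9$ Jacobian of $(m,L)\mapsto(m^+,L^+)$, both evaluated at $(m,L(m))$. The fixed points are the zeros of $F$. Uniformly on the graph,

$$H=U\left(\begin{bmatrix}L_*/4\\0\end{bmatrix}+o(1)\right).$$

The Gaussian vector $F(m)$ therefore has covariance $H^*H\to L_*^2/8\succ0$.

The covariance update does not involve the data. Thus $\operatorname{tr}J(m)$ is a deterministic number plus $W(\Xi)$, where $\Xi=\sum_i\partial_{m_i}H_i$, with $L$ held fixed in the derivatives. The coefficient matrix multiplying $U$ in $H$ has bounded derivatives, by Proposition 3. Consequently

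$$\Xi=\tfrac14(L_*)_{22}\,\partial_{m_2}D_2+o(\Lambda),$$

and Lemma 4 gives $\|\Xi\|\gtrsim\Lambda$. On the other hand, $\langle\Xi,H_i\rangle=O(1)$, because Proposition 3 bounds every expression

$$2\langle\partial_jg(x),g(x')-g(x'')\rangle=\partial_{x_j}\big(\|g(x)-g(x'')\|^2-\|g(x)-g(x')\|^2\big).$$

The conditional variance of $\operatorname{tr}J(m)$ given $F(m)$ is therefore $\gtrsim\Lambda^2$. So the joint density of $(F(m),\operatorname{tr}J(m))$ is $O(1/\Lambda)$, uniformly in $m$.

**Step 3: counting fixed points.** We use an elementary form of the Kac–Rice argument [13]. Let $\mathcal B_\eta$ be the ball of radius $\eta$ about zero in $\mathbb R^3$, and define

$$\mathcal Y_\eta=\frac{\operatorname{vol}\{m:\ |m|<M+1,\ F(m)\in\mathcal B_\eta,\ |\operatorname{tr}J(m)|<9M+1\}}{\operatorname{vol}\mathcal B_\eta}.$$

Step 2 gives $\mathbb E\mathcal Y_\eta\lesssim1/\Lambda$ for every $\eta>0$.

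Suppose that a fixed point with $|\bar m|\le M$ has spectral radius at most $M$. Then $|\operatorname{tr}J(\bar m)|\le9M$ and $|\det(J(\bar m)-I)|\le(M+1)^9$. The Schur complement formula gives

$$\det(J-I)=\det(\partial_LL^+-I)\,\det\nabla F.$$

By (18), $|\det\nabla F(\bar m)|\le M_1$ for a deterministic constant $M_1$.

Whenever $|\nabla F(\bar m)z|<1$, the point $\bar m+\eta z$ belongs to the set defining $\mathcal Y_\eta$ for all small $\eta$. These $z$ have total volume at least $\operatorname{vol}\mathcal B_1/M_1$, including when $\nabla F(\bar m)$ is singular. Hence $\liminf_{\eta\to0}\mathcal Y_\eta\ge1/M_1$.

By Fatou's lemma, such a fixed point exists with probability at most

$$M_1\liminf_{\eta\to0}\mathbb E\mathcal Y_\eta\lesssim\Lambda^{-1}=(T\sigma^{4/5})^{-1/4}.\qquad∎$$
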